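\documentclass[10pt]{article}
\usepackage[top=0.9in,bottom=1.1in,left=1.05in,right=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ud}{\,\mathrm{d}}

\title{Local Minima of the Backward Deep BSDE Method\\ for Optimal Stopping Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The backward deep BSDE method prices a Bermudan option by minimizing the variance of a pathwise maximum over feedback controls. This loss is not even quasi-convex, so one may ask whether it has local minima at a wrong price. We answer this question in three parts. 1. For a uniformly elliptic diffusion, every $L^2$-local minimizer among feedback controls has zero loss and gives the exact price. The result is quantitative, and it holds for the Euler scheme up to a power of the time step. 2. Among path-dependent controls, the gradient bounds both the loss and the pricing error, with sharp exponents and with constants free of the dimension and of the number of exercise dates. As a consequence, implicit gradient descent converges to the right price from every initialization. 3. For feedback controls there is no such universal gradient bound: we construct a finite Markov chain on which the loss has a local minimum at a wrong price. The positive results rest on a covariance inequality at the time of the pathwise maximum.
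\end{abstract}

\section{Introduction}\label{sec:intro}

Bermudan options on many assets lead to optimal stopping problems that are out of reach of grid methods. Wang \emph{et al.} \cite{wang} adapted the deep BSDE method of \cite{hje} to these problems. They simulate the backward stochastic differential equation (BSDE) from maturity to time zero, compare with the payoff at each exercise date, and train the control so that the resulting random variable $Y_0^\pi$ has small variance. Gao, Gao, Hu and Zhu \cite{gghz} justified this backward deep BSDE method when there is no early exercise, and tested it numerically on Bermudan options.

However, early exercise changes the nature of the training problem. For a European option the loss is a convex quadratic function of the control. For a Bermudan option it is the variance of a maximum of affine functions, and its sublevel sets need not be convex (Section~\ref{sec:one}). Error estimates in terms of the loss do not say whether a local search can make the loss small.

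In this paper, we ask whether the Bermudan loss has spurious local minima. The main difficulty is that the time of the pathwise maximum is not a stopping time. In addition, a feedback control $\phi(t,X_t)$ cannot tell whether the current path is ahead of or behind the price. We first prove that the loss is nonincreasing along the straight line from any martingale to the Snell envelope (Proposition~\ref{prop:segment}). The Snell envelope is only a supermartingale, but a feedback control can track it outside an event of small probability. It follows that every local minimizer is global and gives the exact price (Theorem~\ref{thm:cont}), and that the same is true for the Euler scheme up to a discretization error (Theorem~\ref{thm:disc}). For path-dependent controls we prove the stronger first-order bounds
\[
\text{loss}\le CR^{4/3}\,\|\text{gradient}\|^{2/3},\qquad \text{pricing error}\le CR^{3/4}\,\|\text{gradient}\|^{1/4},
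\]
where $C$ is an absolute constant and $R$ is the $L^2$ size of the payoff and the control (Theorem~\ref{thm:grad}). Throughout, the loss is the population loss, and distances are measured between controls, not between network parameters.

Section~\ref{sec:method} recalls the method. Section~\ref{sec:analysis} treats local minima, and Section~\ref{sec:gradient} treats gradients. Section~\ref{sec:examples} shows that the exponents $2/3$ and $1/4$ are sharp and gives a finite-state counterexample for feedback controls. Section~\ref{sec:conclusion} concludes.

\medskip
\noindent{\bf Related work}: The mean of $Y_0^\pi$ is the dual upper bound of Rogers \cite{rogers} and Haugh and Kogan \cite{hk}. The closest work is that of Schoenmakers, Huang and Zhang \cite{shz}, whose arXiv numbering we use. They show that zero variance implies the exact price (Theorem 10). They also show that this is stable under uniform integrability (Theorem 12) but not in general (Example 14). In their Section 6.1 they warn that direct minimization of the variance over a rich family may have many local minima, and they turn to a backward regression instead. We borrow two of their ideas: Lemma~\ref{lem:price} quantifies and refines their stopping argument, and Lemma~\ref{lem:spike} approximates members of their family of zero-variance martingales (Theorem 6) by feedback controls.

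Other dual methods use a different objective. They minimize the mean \cite{dfm}, penalize it by the standard deviation \cite{bel}, randomize it \cite{bs}, or make it strictly convex \cite{akl}. Among deep BSDE methods, Hu and Zou \cite{hz} bound the error by the variance loss after regularizing the reflection, and Huang and Oosterlee \cite{ho} prove an {\it a posteriori} estimate for a forward scheme. To our knowledge, the local minima and stationary points of the variance loss with early exercise have not been determined before.

\section{The Backward Deep BSDE Method}\label{sec:method}

Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $\{\cF_t\}_{0\le t\le T}$, and let $X$ be the $\mathbb{R}^d$-valued solution of
\[
X_t=x_0+\int_0^t b(s,X_s)\ud s+\int_0^t\sigma(s,X_s)\ud W_s .
\]
The exercise dates are $0=\tau_0<\dots<\tau_N=T$, the interest rate is $r\ge0$, and the discounted payoff is $G_j=e^{-r\tau_j}g(X_{\tau_j})$. Write $\E_j=\E[\,\cdot\mid\cF_{\tau_j}]$. The Snell envelope is given by $V_N=G_N$ and $V_j=\max(G_j,\E_jV_{j+1})$, and the price is $V_0$.

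Let $\pi$ be a partition $t_i=ih$, $h=T/n$, that contains the exercise dates and satisfies $rh<1$. Let $X^\pi$ be the Euler scheme for $X$. With the pricing driver $f=-ry$, the method of \cite{wang}, in the form of \cite[Section 4]{gghz}, sets $Y^\pi_T=g(X^\pi_T)$ and
\[
Y^\pi_{t_i}=(1-rh)Y^\pi_{t_{i+1}}-\phi_i(X^\pi_{t_i})\Delta W_i,\qquad \Delta W_i=W_{t_{i+1}}-W_{t_i}.
\]
When $t_i$ is an exercise date, the right side is replaced by its maximum with $g(X^\pi_{t_i})$. The functions $\phi_i$ are trained to minimize $\Var(Y_0^\pi)$, and $\E Y_0^\pi$ is reported as the price.

Let $\HH$ be the Hilbert space of progressively measurable controls with $\|Z\|^2=\E\int_0^T|Z_t|^2\ud t<\infty$. For random variables, $\|\cdot\|$ denotes the $L^2$ norm. We use two closed subspaces of feedback controls:
\[
\HH_X=\{Z\in\HH: Z_t=\phi(t,X_t)\},\qquad \HH_X^\pi=\{Z\in\HH: Z_t=\phi(t_i,X^\pi_{t_i})\text{ on each }[t_i,t_{i+1})\},
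\]
where $\phi$ ranges over Borel functions. Put $M_j(Z)=\int_0^{\tau_j}Z_t\ud W_t$. Unrolling the recursion gives
\[
Y_0^\pi=\max_{0\le j\le N}\big(G_j^\pi-M_j(Z)\big),\qquad G^\pi_j=(1-rh)^{\tau_j/h}g(X^\pi_{\tau_j}),
\]
where $Z\in\HH_X^\pi$ is the discounted control, equal to $(1-rh)^i\phi_i(X^\pi_{t_i})$ on $[t_i,t_{i+1})$. We write $L^\pi(Z)=\Var(Y_0^\pi)$ and $P^\pi(Z)=\E Y_0^\pi$. For any $Z\in\HH$, the corresponding objects with exact payoffs are
\[
U_j=G_j-M_j(Z),\qquad \theta=\max_{0\le j\le N}U_j,\qquad L(Z)=\Var(\theta),\qquad P(Z)=\E\theta .
\]

Fix $\gamma>0$ with $\|\max_j|G_j|\|\le\gamma$, and set $R=\gamma+\|Z\|$. Doob's inequality and optional sampling give
\begin{equation}\label{eq:basic}
\big\|\max_j|U_j|\big\|\le 2R,\qquad L(Z)\le4R^2,\qquad \theta\ge G_0,\qquad V_0\le P(Z)\le G_0+3R .
\end{equation}
Let $\alpha_j=V_j-\E_jV_{j+1}\ge0$ and $A_j=\sum_{k<j}\alpha_k$. The Doob decomposition reads $V_j=V_0+M_j(Z^*)-A_j$ for some $Z^*\in\HH$, and $L(Z^*)=0$. Since $\E_j[A_N-A_j]=V_j-\E_jG_N\le2\E_j\max_k|G_k|$, the usual energy estimate gives $\E A_N^2\le2\E\sum_j\alpha_j(A_N-A_j)\le4\gamma\|A_N\|$. Hence
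\begin{equation}\label{eq:A}
\E A_N\le2\gamma,\qquad\|A_N\|\le4\gamma,\qquad\|Z^*\|\le\|G_N+A_N\|\le5\gamma .
\end{equation}

\section{Landscape Analysis}\label{sec:analysis}

This section shows that the loss has no spurious local minima among feedback controls. We work under the standing conditions of \cite[Assumption 3.1]{gghz}, with no smallness condition.

\begin{assum}\label{ass}
The functions $b,\sigma,g$ are uniformly Lipschitz in $x$, the functions $b,\sigma$ are uniformly $\frac12$-H\"older in $t$, and $\sigma\sigma^{\mathrm T}\ge\delta I_d$ for some $\delta>0$.
\end{assum}

Below, $c$ and $C$ are positive absolute constants. The constant $C_*$ may depend on $b,\sigma,g,r,x_0,\gamma$ and the exercise dates, but on nothing else. All three may change from line to line. We recall two standard facts.

\begin{prop}[{\cite[Theorem 4.1]{epq}, \cite[Theorem 3.1]{zhang}}]\label{prop:known}
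Under Assumption~\ref{ass}, let $\psi$ be Lipschitz, let $u\in(0,T]$, and define $Z^\psi\in\HH$ by $\psi(X_u)=\E\psi(X_u)+M_N(Z^\psi)$. Then $Z^\psi\in\HH_X$. If $u$ is a grid point, then $Z^\psi$ lies within distance $C_*\mathrm{Lip}(\psi)\sqrt h$ of an adapted process that is constant on each $[t_i,t_{i+1})$.
\end{prop}

The linear dependence on $\mathrm{Lip}(\psi)$ comes from normalizing $\psi$. We will use the following consequence. The Euler scheme has strong error at most $C_*\sqrt h$, so the last assertion also holds for the integrand of $\psi(X^\pi_u)$. The best adapted step approximation of that integrand is $h^{-1}\E[\psi(X_u^\pi)\Delta W_i\mid\cF_{t_i}]$, which is a function of $X^\pi_{t_i}$ by the Markov property. Therefore
\begin{equation}\label{eq:dist}
\mathrm{dist}(Z^\psi,\HH_X^\pi)\le C_*\mathrm{Lip}(\psi)\sqrt h .
\end{equation}
The strong error also gives, for every $Z\in\HH_X^\pi$,
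\begin{equation}\label{eq:euler}
|P^\pi(Z)-P(Z)|+\big|L^\pi(Z)^{1/2}-L(Z)^{1/2}\big|\le C_*\sqrt h .
\end{equation}

Our main tool is the next lemma. To allow for ties, we call $\cF_T$-measurable random variables $w_0,\dots,w_N\ge0$ \emph{weights} for a process $U$ if $\sum_jw_j=1$ and $w_j=0$ on $\{U_j<\max_kU_k\}$. For any process $S$, we write $S_w=\sum_jw_jS_j$. In the absence of ties, this is the value of $S$ at the time of the maximum of $U$.

\begin{lem}\label{lem:cov}
Let $U$ be any adapted square-integrable process, with maximum $\theta$ and weights $w$, and put $m=\E\theta$. Let $S$ be adapted with $U_j\le S_j\le\E_j\theta$, and put $D_j=\E_j\theta-S_j$. Then
\[
\Cov(\theta,S_w)\ \ge\ \tfrac12\,\|(\theta-m)^+\|^2+\E\big[(\theta-m)^-D_w\big]\ \ge\ 0 .
\]
\end{lem}

\begin{proof}
Subtracting $m$ from $U$ and $S$, we may assume $m=0$. Let $\beta_j=\E_j[\theta^-w_j]\ge0$ and $B=\sum_j\beta_j$. Then
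\[
\E[B\theta^-]\ge\sum_{j\le k}\E[\beta_j\theta^-w_k]=\sum_{j\le k}\E[\beta_j\beta_k]\ge\tfrac12\E B^2 .
\]
Consequently,
\[
\E\Big[\theta^-\sum_jw_j\E_j\theta\Big]=\E[B\theta]\le\E\big[B\theta^+-\tfrac12B^2\big]\le\tfrac12\|\theta^+\|^2 .
\]
This says that $\E[\theta^-S_w]\le\frac12\|\theta^+\|^2-\E[\theta^-D_w]$. On the other hand, $S_w\ge\theta$ gives $\E[\theta^+S_w]\ge\|\theta^+\|^2$. Subtracting the two estimates proves the claim.
\end{proof}

From now on, $U=G-M(Z)$ and $S=V-M(Z)$. Let $j^*$ be the first $k\ge j$ with $V_k=G_k$. Since $V$ is a martingale between $j$ and $j^*$, we have $U_j\le S_j=\E_jU_{j^*}\le\E_j\theta$, so Lemma~\ref{lem:cov} applies. We write $m=P(Z)$ and
\[
\kappa=\Cov(\theta,S_w)\ge0 .
\]

\begin{lem}\label{lem:price}
For every $Z\in\HH$ and all weights $w$, we have $0\le P(Z)-V_0\le6R^{1/2}\min(L(Z),\kappa)^{1/4}$.
\end{lem}

\begin{proof}
Let $q=\min(L(Z),\kappa)$ and $\varepsilon>0$. The process $D$ of Lemma~\ref{lem:cov} is a nonnegative submartingale with $D_0=m-V_0$ and $\|D_N\|\le4R$. Let $\nu$ be the first $j$ with $U_j\ge m-\varepsilon$ or $D_j\le\varepsilon$. On the event $F$ that there is no such $j$, put $\nu=N$.

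Outside $F$, we have $D_\nu\le\varepsilon+\E_\nu(\theta-m)^+$. On $F$, both $(\theta-m)^-$ and $D_w$ exceed $\varepsilon$. Chebyshev's inequality and Lemma~\ref{lem:cov} thus give $\varepsilon^2\PP(F)\le q$. We also have $\|(\theta-m)^+\|^2\le2q$. Therefore
\[
m-V_0\le\E D_\nu\le\varepsilon+\sqrt{2q}+4R\sqrt q/\varepsilon .
\]
Minimize over $\varepsilon$ and use $q\le4R^2$.
\end{proof}

We next move from $M(Z)$ along a straight line to the supermartingale $V-V_0$.

\begin{prop}\label{prop:segment}
For $Z\in\HH$ and $\lambda\in[0,1]$, let
\[
U^\lambda_j=G_j-(1-\lambda)M_j(Z)-\lambda(V_j-V_0),\qquad\theta^\lambda=\max_jU_j^\lambda,\qquad v(\lambda)=\Var(\theta^\lambda).
\]
Then $\E\theta^\lambda\le G_0+3R$, the function $v$ is nonincreasing from $v(0)=L(Z)$ to $v(1)=0$, and
\[
v(\lambda)\le L(Z)-\frac{\lambda L(Z)^2}{29R^2}.
\]
\end{prop}

\begin{proof}
We have $\theta^1=V_0$, because $G\le V$ with equality at $N$. By convexity, $G_0\le\theta^\lambda\le(1-\lambda)\theta+\lambda V_0$. With \eqref{eq:basic}, this bounds the mean.

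On each path, $\lambda\mapsto\theta^\lambda$ is a maximum of affine functions with slopes $V_0-S_j$. Wherever it is differentiable, all maximizing functions have the same slope. Thus $v$ is Lipschitz, and Fubini's theorem and dominated convergence give
\[
v'(\lambda)=-2\Cov(\theta^\lambda,S_w)\quad\text{for a.e. }\lambda,
\]
where $w$ are any weights for $U^\lambda$.

Put $S^\lambda=(1-\lambda)S+\lambda V_0$. Then $S^\lambda-U^\lambda=V-G$, and $S^\lambda$ is a martingale between $j$ and $j^*$. Hence $U_j^\lambda\le S_j^\lambda=\E_jU^\lambda_{j^*}\le\E_j\theta^\lambda$. With $\varsigma=\|(\theta^\lambda-\E\theta^\lambda)^+\|$, Lemma~\ref{lem:cov} yields
\[
v'(\lambda)=-\frac{2}{1-\lambda}\Cov(\theta^\lambda,S^\lambda_w)\le-\varsigma^2 .
\]
In particular, $v$ is nonincreasing and $\varsigma\le2R$.

The negative part of $\theta^\lambda-\E\theta^\lambda$ is at most $3R$ and has the same mean as the positive part. So $v\le\varsigma^2+3R\varsigma\le5R\varsigma$, and $v'\le-v^2/(25R^2)$. Integration gives
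\[
v(\lambda)\le v(0)-\frac{\lambda v(0)^2}{25R^2+\lambda v(0)},
\]
and we conclude by $v(0)\le4R^2$.
\end{proof}

No martingale has the downward drift of $V$. A martingale can nevertheless follow $V$ with high probability, if it recovers the drift through rare large gains. We now obtain such gains from a feedback control. The source of randomness is the fine position of $X$ shortly after each exercise date.

\begin{lem}\label{lem:spike}
Under Assumption~\ref{ass}, for every $p\in(0,1]$ and $\varepsilon>0$, there are $Z^\circ\in\HH_X$ and random variables $0=J_0\le\dots\le J_N$ such that
\[
\|Z^\circ\|\le\frac{11\gamma}{\sqrt p},\qquad\PP(J_N>0)\le6p,\qquad\Big\|\max_j\big|M_j(Z^\circ)-(V_j-V_0)-J_j\big|\Big\|\le\varepsilon .
\]
For $h\le1/C_*$, the same holds with $Z^\circ\in\HH_X^\pi$ and $\varepsilon=C_*p^{-2}h^{1/5}$.
\end{lem}

\begin{proof}
\emph{Step 1: randomized rounding.} Let $K=\gamma/p$. Let $\chi$ be the $1$-periodic function equal to $N/p$ on $[0,p/N)$ and to $0$ on $[p/N,1)$. For $a\ge0$ and $\zeta\in\mathbb{R}$, set
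\[
\Psi(a,\zeta)=K\int_0^{a/K}\chi(\zeta+u)\ud u .
\]
This function is $1$-periodic in $\zeta$, it is Lipschitz in $(a,\zeta)$ with constant $C_*p^{-2}$, and
\begin{equation}\label{eq:Psi}
0\le\Psi\le a+K,\qquad\int_0^1\Psi(a,\zeta)\ud\zeta=a,\qquad\mathrm{Leb}\{\zeta\in[0,1):\Psi(a,\zeta)>0\}\le\frac aK+\frac pN .
\end{equation}

Let $s\in(0,1]$ be smaller than every $\tau_{j+1}-\tau_j$. Write $X^1$ for the first coordinate of $X$ and $\sigma^1$ for the first row of $\sigma$. For $j<N$, define
\[
\zeta_j=s^{-3/5}\Big(X^1_{\tau_j}+\sigma^1(\tau_j,X_{\tau_j})(W_{\tau_j+s}-W_{\tau_j})\Big),\qquad\xi_j=\Psi(\alpha_j,\zeta_j),
\]
and let $J_j=\sum_{k<j}\xi_k$ for $j\le N$.

Given $\cF_{\tau_j}$, the variable $\zeta_j$ is Gaussian with variance at least $\delta s^{-1/5}$. By its Fourier series, the conditional density of $\zeta_j$ modulo $1$ differs from $1$ by at most $2\sum_{k\ge1}\exp(-k^2\delta s^{-1/5})$. This is at most $s$ once $s\le1/C_*$, which we assume. Then \eqref{eq:Psi} and \eqref{eq:A} give
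\[
|\E_j\xi_j-\alpha_j|\le s\alpha_j,\qquad\PP(J_N>0)\le2\Big(\frac{\E A_N}{K}+p\Big)\le6p,
\]
\[
\sum_j\E\xi_j^2\le2\E\big[A_N^2+KA_N\big]\le\frac{36\gamma^2}{p}.
\]
Define $\tilde Z\in\HH$ by $M_j(\tilde Z)=M_j(Z^*)+\sum_{k<j}(\xi_k-\E_k\xi_k)$. We obtain
\begin{equation}\label{eq:tilde}
\|\tilde Z\|\le\frac{11\gamma}{\sqrt p},\qquad\big|M_j(\tilde Z)-(V_j-V_0)-J_j\big|\le sA_N .
\end{equation}

\emph{Step 2: approximation by feedback controls.} The transition operators of $X$ preserve Lipschitz functions. By backward induction, $\alpha_j=a_j(X_{\tau_j})$ with $a_j\ge0$ Lipschitz. Put $\psi_j(x)=\Psi(a_j(x),s^{-3/5}x^1)$, so that $\mathrm{Lip}(\psi_j)\le C_*p^{-2}s^{-3/5}$. Assumption~\ref{ass} implies
\[
\|X_{\tau_j+s}-X_{\tau_j}\|\le C_*\sqrt s,\qquad\big\|X_{\tau_j+s}-X_{\tau_j}-\sigma(\tau_j,X_{\tau_j})(W_{\tau_j+s}-W_{\tau_j})\big\|\le C_*s .
\]
Hence $\|\psi_j(X_{\tau_j+s})-\xi_j\|\le C_*p^{-2}s^{2/5}$. By \eqref{eq:tilde}, the claim $\Phi=G_N+\sum_{j<N}\psi_j(X_{\tau_j+s})$ satisfies
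\[
\|\Phi-\E\Phi-M_N(\tilde Z)\|\le\|\Phi-V_0-M_N(\tilde Z)\|\le C_*p^{-2}s^{2/5}.
\]
Proposition~\ref{prop:known} now gives $\mathrm{dist}(\tilde Z,\HH_X)\le C_*p^{-2}s^{2/5}$, which is as small as we like. For the Euler scheme, take for $s$ a multiple of $h$ in $[\sqrt h,2\sqrt h]$. Then \eqref{eq:dist} gives
\[
\mathrm{dist}(\tilde Z,\HH^\pi_X)\le C_*p^{-2}\big(s^{2/5}+s^{-3/5}\sqrt h\big)\le C_*p^{-2}h^{1/5}.
\]
In either case, let $Z^\circ$ be the orthogonal projection of $\tilde Z$ onto the subspace. The lemma follows from \eqref{eq:tilde} and Doob's inequality.
\end{proof}

We can now prove the main result. The best improvement available within radius $\rho$ is
\[
\Delta_\rho(Z)=L(Z)-\inf\{L(Z'):Z'\in\HH_X,\ \|Z'-Z\|\le\rho\}.
\]
Define $\Delta^\pi_\rho(Z)$ in the same way from $L^\pi$ and $\HH_X^\pi$.

\begin{thm}\label{thm:cont}
Under Assumption~\ref{ass}, for every $Z\in\HH_X$ and $0<\rho\le R$,
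\[
L(Z)\le CR^2\Big(\frac{\Delta_\rho(Z)}{\rho^2}\Big)^{1/4},\qquad0\le P(Z)-V_0\le CR\Big(\frac{\Delta_\rho(Z)}{\rho^2}\Big)^{1/16}.
\]
In particular, every local minimizer of $L$ on $\HH_X$ satisfies $L(Z)=0$ and $P(Z)=V_0$.
\end{thm}

\begin{proof}
Take $Z^\circ$ and $J$ from Lemma~\ref{lem:spike}, and set
\[
Z^\lambda=(1-\lambda)Z+\lambda Z^\circ,\qquad\hat\theta=\max_j\big(U_j^\lambda-\lambda J_j\big).
\]
Then $G_0\le\hat\theta\le\theta^\lambda$, and $\hat\theta=\theta^\lambda$ on $\{J_N=0\}$. Since $\E\theta^\lambda\le G_0+3R$, we get
\[
(\hat\theta-\E\theta^\lambda)^2\le(\theta^\lambda-\E\theta^\lambda)^2+9R^2\,\mathbf 1_{\{J_N>0\}} .
\]
The pathwise maximum for $Z^\lambda$ is within $\varepsilon$ of $\hat\theta$ in $L^2$. Therefore
\begin{equation}\label{eq:path}
L(Z^\lambda)^{1/2}\le\big(v(\lambda)+54R^2p\big)^{1/2}+\varepsilon,\qquad\|Z^\lambda-Z\|\le\frac{11\lambda R}{\sqrt p}.
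\end{equation}

Let $u=L(Z)/R^2\le4$. We may assume $u>0$. With $c_1=1/(58\cdot54)$, choose
\[
\lambda=\frac{c_1}{121}\,\frac{\rho^2u^2}{R^2},\qquad p=c_1\lambda u^2 .
\]
Both numbers lie in $(0,1]$. By \eqref{eq:path} and Proposition~\ref{prop:segment},
\begin{equation}\label{eq:choice}
\|Z^\lambda-Z\|\le\rho,\qquad v(\lambda)+54R^2p\le L(Z)-\frac{\lambda R^2u^2}{58}=L(Z)-c\rho^2u^4 .
\end{equation}
Letting $\varepsilon\to0$ gives $\Delta_\rho(Z)\ge c\rho^2u^4$, which is the first estimate. The second follows from Lemma~\ref{lem:price}.
\end{proof}

The next theorem concerns the scheme as it is implemented.

\begin{thm}\label{thm:disc}
Under Assumption~\ref{ass}, let $h\le1/C_*$, $Z\in\HH_X^\pi$ and $0<\rho\le R$. Then
\[
\Var(Y_0^\pi)\le CR^2\mathcal E^{1/4},\qquad|\E Y_0^\pi-V_0|\le CR\,\mathcal E^{1/16},\qquad\text{where}\quad\mathcal E=\frac{\Delta_\rho^\pi(Z)+C_*R^2h^{1/15}}{\rho^2}.
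\]
\end{thm}

\begin{proof}
Since $Z\in\HH$, we can define $u,\lambda,p$ as in the previous proof. We claim that
\begin{equation}\label{eq:claim}
c\rho^2u^4\le\Delta^\pi_\rho(Z)+C_*R^2h^{1/15}.
\end{equation}
If $p<h^{1/15}$, this holds because $\rho^2u^4=CR^2p$. Otherwise, Lemma~\ref{lem:spike} provides $Z^\circ\in\HH_X^\pi$ with $\varepsilon\le C_*h^{1/15}$. Then $Z^\lambda\in\HH_X^\pi$, and \eqref{eq:path} and \eqref{eq:choice} hold as before. Combining them with \eqref{eq:euler}, $L(Z)\le4R^2$ and $R\ge\gamma$, we obtain
\[
L^\pi(Z^\lambda)\le L^\pi(Z)-c\rho^2u^4+C_*R^2h^{1/15}.
\]
This proves \eqref{eq:claim}.

By \eqref{eq:claim} and Lemma~\ref{lem:price}, the stated bounds hold for $L(Z)$ and $P(Z)$. Since $\mathcal E\ge C_*h^{1/15}$ and $R\ge\gamma$, the errors in \eqref{eq:euler} are absorbed by enlarging $C_*$.
\end{proof}

\begin{rem}
\begin{enumerate}
\item Suppose the networks at each time $t_i$ are dense in $L^2$ of the law of $X^\pi_{t_i}$. As $L^\pi$ is continuous, the infimum defining $\Delta^\pi_\rho$ may then be taken over networks. Consider a sequence of trained controls with $h\to0$ that is bounded in $\HH$. If each is optimal in a ball of fixed radius, up to a tolerance tending to zero, then the prices converge to $V_0$.
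\item The loss also has no significant barriers. Take $p=h^{1/15}$ in \eqref{eq:path}. This gives one control $Z^\circ\in\HH_X^\pi$ such that, for all $Z\in\HH_X^\pi$ and $\lambda\in[0,1]$,
\[
L^\pi\big((1-\lambda)Z+\lambda Z^\circ\big)\le v(\lambda)+C_*R^2h^{1/15},
\]
where $v$ is nonincreasing from $L(Z)$ to $0$.
\end{enumerate}
\end{rem}

\section{Relations to Gradient Descent}\label{sec:gradient}

The improvement found above is of order $\rho^2$, so it does not exclude stationary points. We now show that the full space $\HH$ has no stationary points other than the global minimizers. This section uses only the square integrability of $G$.

Given $Z\in\HH$ and weights $w$, put
\[
\Gamma_j=\E_j[(\theta-m)w_j]=(U_j-m)\,\E_jw_j,\qquad\Gamma=\sum_j\Gamma_j .
\]
Since $\E\Gamma=0$, there is a unique $\nabla\in\HH$ with $M_N(\nabla)=-2\Gamma$. It satisfies
\begin{equation}\label{eq:grad}
\|\nabla\|=2\|\Gamma\|,\qquad\langle\nabla,Z'\rangle=-2\Cov\big(\theta,M(Z')_w\big)\quad\text{for all }Z'\in\HH .
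\end{equation}
Let $\partial L(Z)$ be the convex set of these elements $\nabla$, as $w$ varies. By dominated convergence, the one-sided derivative of $L$ in a direction $Z'$ is $\langle\nabla,Z'\rangle$, where $w$ selects a maximizing date with the least $M_j(Z')$. If ties have probability zero, $\partial L(Z)$ consists of the G\^ateaux gradient.

\begin{thm}\label{thm:grad}
For every $Z\in\HH$ and $\nabla\in\partial L(Z)$,
\[
L(Z)\le CR^{4/3}\|\nabla\|^{2/3},\qquad0\le P(Z)-V_0\le CR^{3/4}\|\nabla\|^{1/4}.
\]
\end{thm}

\begin{proof}
Let $\nu$ be the first $j$ with $U_j>m$, and let $\nu=N$ if there is none. For $j<\nu$ we have $\Gamma_j\le0$. On $\{\nu<j\}\in\cF_{\tau_j}$ we have $\theta>m$, hence $\Gamma_j\ge0$. Since $A$ is nondecreasing, $\Gamma_jA_j\ge\Gamma_jA_\nu$ for every $j$. With \eqref{eq:A}, this gives
\[
\Cov(\theta,A_w)=\sum_j\E[\Gamma_jA_j]\ge\E[\Gamma A_\nu]\ge-4\gamma\|\Gamma\| .
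\]
Now $S=V_0+M(Z^*-Z)-A$, so \eqref{eq:grad} implies
\begin{equation}\label{eq:kappa}
\kappa\le\tfrac12\langle\nabla,Z-Z^*\rangle+2\gamma\|\nabla\|\le\tfrac92R\|\nabla\| .
\end{equation}
The bound on the price follows from Lemma~\ref{lem:price}.

For the loss, put $\beta_j=\E_j[(\theta-m)^-w_j]=\Gamma_j^-$ and $B_j=\sum_{k\le j}\beta_k$. On $\{\theta<m\}$ all $\Gamma_j$ are nonpositive, so $\Gamma=-B_N$ there. Using $(\theta-m)^-\le m-G_0$, we get
\[
(m-G_0)\|\Gamma\|^2\ge\sum_j\E\big[(\theta-m)^-w_jB_j^2\big]=\E\sum_j\beta_jB_j^2\ge\tfrac13\E B_N^3\ge\tfrac13\big(\E(\theta-m)^-\big)^3 .
\]
Together with Lemma~\ref{lem:cov}, this yields
\begin{equation}\label{eq:loss}
L(Z)\le2\kappa+(m-G_0)\,\E(\theta-m)^-\le2\kappa+C(m-G_0)^{4/3}\|\nabla\|^{2/3}.
\end{equation}
If $\|\nabla\|\le R$, we conclude by \eqref{eq:kappa} and \eqref{eq:basic}. Otherwise, the bound $L(Z)\le4R^2$ suffices.
\end{proof}

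The factor $R$ cannot be dropped. Along an unbounded sequence, the loss and its gradient may both vanish while the price stays wrong (Section~\ref{sec:one}). The next result shows that implicit gradient descent does not follow such a sequence.

\begin{cor}\label{cor:descent}
Fix a step size $\eta>0$ and any $Z^0\in\HH$, and put $R_0=\gamma+\|Z^0\|$. There are sequences $Z^k\in\HH$ and $\nabla^k\in\partial L(Z^k)$, $k\ge1$, such that
\[
L(Z^k)+\frac{\|Z^k-Z^{k-1}\|^2}{2\eta}\le L(Z^{k-1}),\qquad\Big\|\frac{Z^k-Z^{k-1}}{\eta}+\nabla^k\Big\|\le2^{-k}R_0 .
\]
Every such sequence satisfies, with $C_\eta$ depending only on $\eta$,
\[
L(Z^k)\le C_\eta R_0^2\,k^{-1/2},\qquad0\le P(Z^k)-V_0\le C_\eta R_0\,k^{-1/16}.
\]
\end{cor}

\begin{proof}
\emph{Existence.} Let $F=L+\|\cdot-Z^{k-1}\|^2/(2\eta)$ and $0<\varepsilon<2^{-k}R_0$. Since $F$ is continuous and nonnegative, Ekeland's principle \cite{ekeland} gives $Z^k$ with $F(Z^k)\le F(Z^{k-1})$ and $F\ge F(Z^k)-\varepsilon\|\cdot-Z^k\|$. Let $y$ be the element of least norm in the closure of the convex set $\partial L(Z^k)+(Z^k-Z^{k-1})/\eta$. The derivative of $F$ at $Z^k$ in the direction $-y$ is at most $-\|y\|^2$ and at least $-\varepsilon\|y\|$. So $\|y\|\le\varepsilon$, and a suitable $\nabla^k$ exists.

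\emph{Rates.} By scaling, assume $R_0=1$. Write $L_k,R_k,\kappa_k$ for the quantities at $Z^k$, and set $q_k=\|Z^k-Z^{k-1}\|/\eta$ and $d_k=\|Z^k-Z^*\|$. The first condition gives
\begin{equation}\label{eq:energy}
\sum_{i>k}q_i^2\le2L_k/\eta .
\end{equation}
In particular, $d_k\le C_\eta k$. The second condition and \eqref{eq:kappa} give
\[
\frac{d_k^2-d_{k-1}^2}{2\eta}\le\Big\langle\frac{Z^k-Z^{k-1}}{\eta},Z^k-Z^*\Big\rangle\le-2\kappa_k+4q_k+2^{-k}(4+d_k).
\]
Summing, and using \eqref{eq:energy} with the Cauchy--Schwarz inequality, we find
\begin{equation}\label{eq:growth}
R_k^2+\sum_{i\le k}\kappa_i\le C_\eta\Big(1+\sum_{i\le k}q_i\Big)\le C_\eta\sqrt k .
\end{equation}

By \eqref{eq:energy} and \eqref{eq:growth}, some $i\in(k,2k]$ satisfies both $\kappa_i\le C_\eta k^{-1/2}$ and $q_i^2\le C_\eta L_k/k$. For this index $R_i^2\kappa_i\le C_\eta$, so Lemma~\ref{lem:price} gives $P(Z^i)-G_0\le C_\eta$. Then \eqref{eq:loss} yields
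\[
L_{2k}\le L_i\le C_\eta k^{-1/2}+C_\eta(L_k/k)^{1/3}.
\]
Thus $y_k=\sqrt kL_k$ satisfies $y_{2k}\le C_\eta(1+y_k^{1/3})$, and it is bounded along the powers of two. Since $L_k$ is nonincreasing, $L_k\le C_\eta k^{-1/2}$ for all $k$.

Now \eqref{eq:energy} gives $\sum_{k<i\le2k}q_i\le C_\eta k^{1/4}$, so \eqref{eq:growth} improves to $R_k^2\le C_\eta k^{1/4}$. Lemma~\ref{lem:price} bounds the pricing error by $6(R_k^2L_k)^{1/4}\le C_\eta k^{-1/16}$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{One Exercise Period}\label{sec:one}

Let $N=d=1$, $X=W$, $r=0$ and $g(0)=0$. Then $U_0=0$, and $U_1$ can be any square-integrable function of $W_T$ with mean $\E g(W_T)$. Following \cite[Example 14]{shz}, let $U_1$ equal a negative constant on an event of probability $\varepsilon$, and a constant $a>0$ elsewhere. A direct computation gives
\[
P=a(1-\varepsilon),\qquad L=a^2\varepsilon(1-\varepsilon),\qquad\|\nabla\|=2a\varepsilon^{3/2}(1-\varepsilon)^{1/2}.
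\]
\begin{enumerate}
\item Take $g=0$ and $a=1$. As $\varepsilon\to0$, the loss and the gradient vanish, while $P\to1\ne V_0$. Next, average $k$ such controls, built on disjoint events with $\varepsilon=1/(2k)$. The average has $U_1=\pm1$ with equal probabilities, so its loss is $1/4$. Hence $L$ is not quasi-convex.
\item Take $g=0$ and $a=\sqrt\varepsilon$. Then $R$ stays bounded, $P-V_0\asymp\varepsilon^{1/2}$ and $\|\nabla\|\asymp\varepsilon^2$. So the exponent $1/4$ in Theorem~\ref{thm:grad} is sharp.
\item Take $g(x)=|x|$, and let the negative constant be $-1$. Then $a\to\E|W_T|$, $R$ stays bounded, $L\asymp\varepsilon$ and $\|\nabla\|\asymp\varepsilon^{3/2}$. So the exponent $2/3$ is sharp.
\end{enumerate}

\subsection{A Spurious Local Minimum on a Finite Chain}\label{sec:chain}

The proofs of Lemma~\ref{lem:cov}, Proposition~\ref{prop:segment} and Theorem~\ref{thm:grad} work for martingales in any filtration with a trivial initial $\sigma$-field. One might hope for an equally general first-order result for feedback controls, which would make Lemma~\ref{lem:spike} unnecessary. There is none.

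For a Markov chain $(X_i)_{i\le n}$, we call $M_i=\sum_{k<i}\phi_k(X_k,X_{k+1})$ a \emph{feedback martingale} if $\E[\phi_k(X_k,X_{k+1})\mid X_k]=0$ for all $k$.

\begin{prop}\label{prop:chain}
There are a finite Markov chain with deterministic initial state, payoffs $g_i(X_i)$, and exercise dates $\{0,1,3,n\}$ with the following property. The loss, restricted to feedback martingales, has a local minimizer with $L>0$ and $P>V_0$.
\end{prop}

\begin{proof}
\emph{Step 1: a balance condition.} It suffices to construct a process $U$ whose increments are functions of $(X_i,X_{i+1})$. Indeed, $M_i=\E U_n-\E[U_n\mid X_0,\dots,X_i]$ is then a feedback martingale, and $U_i+M_i$ is a function $g_i(X_i)$.

Suppose that on each path the maximum $\theta$ over the exercise dates is attained at a unique date $\hat\tau$, and that $\E\theta=0$. For a small perturbation $M'$, the loss is the convex quadratic function $\Var(\theta-M'_{\hat\tau})$. So $M$ is a local minimizer if $\E[\theta M'_{\hat\tau}]=0$ for all feedback martingales $M'$. This holds if every state $x$ is \emph{balanced}, meaning that the \emph{flow}
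\[
\PP(X_i=x)\,\E\big[\theta\mathbf 1_{\{\hat\tau>i\}}\mid X_i=x,\ X_{i+1}=y\big]
\]
is the same for all successors $y$ of $x$. States with one successor are always balanced. We insert such states wherever needed to synchronize the times.

\emph{Step 2: a tree.} Let $\varepsilon=1/125$ and $a=\frac12(1-\varepsilon)^{500}$, so that $\varepsilon\le a<\frac12$. Let $\mathcal T_0$ be a single leaf. The tree $\mathcal T_{k+1}$ has a spine of $500$ branching nodes. Each such node $x$ has a low child $x^-$, reached with probability $\varepsilon$, which is the root of a copy of $\mathcal T_k$. Its high child $x^+$ is the next node of the spine, or a leaf if $x$ is the last one. We will fix a large $k\ge1$ and then a small $\eta>0$.

Assign a level $y_x$ to each node of $\mathcal T_k$. The root has level $\eta$, and
\[
y_{x^+}=y_x,\qquad y_{x^-}=y_x-K_x,\qquad K_x=\eta^{-H(x)},
\]
where $H(x)\ge1$ is the height of the subtree at the branching node $x$.

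Add a state $o$ at time $2$, with two equally likely successors $o'$ and $o''$ at time $3$. The state $o'$ leads to the root of $\mathcal T_k$, and $o''$ is a further leaf, of level $1$. All leaves lead to one common state $\partial$ at time $n-1$, where a fair coin is tossed. The final level $z$ is the level of the visited leaf on heads, and that level minus $3$ on tails. For a node $x$ of $\mathcal T_k$, let $a(x)$ be the probability from $x$ of moving only to high children and then tossing heads. In that case $z=y_x$, and otherwise $z\le y_x-3$. At the root of any $\mathcal T_l$ with $l\ge1$, we have $a(x)=a$.

\emph{Step 3: sources.} In its first step, the chain picks a \emph{source}, with probability proportional to a positive mass. It then moves deterministically to the entry state of that source. Each source has a threshold. Up to an additive constant depending on the source, $U_1$ is the threshold, $U_n=z$, and $U_3=-\eta$ if $X_3=o'$. At all other states, $U_3$ is so low that it is never maximal, and so is $U_0$. The increments of such a process can be taken to be functions of $(X_i,X_{i+1})$: assign increment $0$ from each leaf to $\partial$, and put the constant of the source into the first increment.

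We choose these constants so that $\theta$ has mean zero given each source. Then $\E\theta=0$ and the initial state is balanced. The sources are:
\begin{itemize}
\item two \emph{seeds} entering at $o$, one with threshold $-3$ and mass $\omega_o$, the other with threshold $0$ and mass $1$;
\item for each branching node $x$ of $\mathcal T_k$, a source entering at $x$, with threshold $y_{x^-}-1$ and mass $\omega_x/K_x$;
\item a last source entering at $\partial$ with level $0$, threshold $-4$ and mass $\omega_\partial$.
\end{itemize}
For small $\eta$ the maximizing date is unique. Balance is unaffected by a common factor, so we compute flows with the unnormalized masses. The balance equation at a state is affine in its own $\omega$, and otherwise involves only earlier ones. We show that the coefficients converge as $\eta\to0$, and that the limiting triangular system is nonsingular with a positive solution. The exact system then has a positive solution for small $\eta$.

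\emph{Step 4: balance at $o$.} In the limit, the first seed has $\theta=\frac14$ through $o'$, and $\theta=\frac54$ or $-\frac74$ through $o''$. It never has $\hat\tau=1$. The second seed has $\hat\tau>1$ only when $z=\eta$, where $\theta\to-\frac14$, or when $z=1$, where $\theta\to\frac34$. Balance reads
\[
\frac{\omega_o}4-\frac a4=-\frac{\omega_o}4+\frac38,\qquad\text{that is,}\qquad\omega_o=\frac34+\frac a2<1 .
\]

\emph{Step 5: balance in the tree.} For the source entering at $x$, the ratio $\theta/K_x$ tends to $\varepsilon$ on paths through $x^+$, and to $-(1-\varepsilon)$ on paths through $x^-$. It has $\hat\tau=n$ on all the former paths, and on the latter only if $z=y_{x^-}$.

Now let $x$ be any node of $\mathcal T_k$. On the paths through $x$, the sources that entered earlier are of three kinds.
\begin{itemize}
\item A source that entered where the path to $x$ moved high always has $\hat\tau=n$. Its mass times $\theta$ tends to a constant, so in the limit it adds the same amount to both flows.
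\item The source of the last low move before $x$ has $\hat\tau=n$ exactly when $z=y_x$. If there was no low move, the two seeds play this role.
\item All other sources have $\hat\tau\le3$ and contribute nothing.
\end{itemize}
For the second kind, let $-\mu_x$ be the limit of the mass, times the probability of reaching $x$, times the value of $\theta$ on $\{z=y_x\}$. For the seeds, we sum the two contributions. Then
\[
\mu_{\rm root}=\frac{1-\omega_o}{8}>0,\qquad\mu_{x^+}=(1-\varepsilon)\mu_x,\qquad\mu_{x^-}=\varepsilon(1-\varepsilon)\omega_x .
\]
The limiting balance equation at a branching node is $\varepsilon\omega_x-a(x^+)\mu_x=-(1-\varepsilon)a(x^-)\omega_x$. It gives
\[
\omega_x=\frac{a(x^+)\mu_x}{\varepsilon+(1-\varepsilon)a(x^-)}>0 .
\]

Let $\Lambda_k$ be the sum of $\mu_x/\mu_{\rm root}$ over the leaves of $\mathcal T_k$. For $k\ge1$, each node on the spine of $\mathcal T_{k+1}$ has $(1-\varepsilon)a(x^+)\mu_x=a\mu_{\rm root}$ and $a(x^-)=a$. Therefore
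\[
\mu_{x^-}=\frac{\varepsilon a\,\mu_{\rm root}}{\varepsilon+(1-\varepsilon)a}\ge\frac\varepsilon2\,\mu_{\rm root},\qquad\Lambda_{k+1}\ge500\cdot\frac\varepsilon2\,\Lambda_k=2\Lambda_k .
\]
Since $\Lambda_1>0$, we can fix $k$ with $\mu_{\rm root}\Lambda_k>2$.

\emph{Step 6: balance at $\partial$.} In the limit, the flow on heads minus the flow on tails is
\[
\tfrac12\big(3\omega_o+\tfrac34\big)-\mu_{\rm root}\Lambda_k+3\omega_\partial .
\]
The three terms come from $o''$, from the leaves of $\mathcal T_k$, and from the last source. The first term is less than $2$, so the sum vanishes for some $\omega_\partial>0$. All states are thus balanced for small $\eta$.

Finally, $\theta$ is not constant, so $L>0$. If $P=V_0$, an optimal stopping time would attain the maximum on every path, and hence equal $\hat\tau$. But for the second seed, the event $\{\hat\tau=1\}$ is not determined at time $1$. Hence $P>V_0$.
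\end{proof}

\section{Conclusion}\label{sec:conclusion}

For elliptic diffusions, the Bermudan loss of the backward deep BSDE method has no spurious local minima among feedback controls, although it is not quasi-convex. The Euler scheme inherits this property up to a power of $h$, which we have not tried to optimize. With path-dependent controls, the gradient and the norm of the control bound the pricing error, and implicit gradient descent converges to the price at a rate independent of $d$ and $N$. Proposition~\ref{prop:chain} shows that a first-order theory for feedback controls must use more than the Markov property. We have not decided whether such a theory holds for a given diffusion, and we have not treated nonlinear drivers or networks of fixed size.

\begin{thebibliography}{99}
\bibitem{akl} A. Alfonsi, A. Kebaier and J. Lelong. A pure dual approach for hedging Bermudan options. arXiv:2404.18761, 2024.
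\bibitem{bel} D. Belomestny. Solving optimal stopping problems via empirical dual optimization. \emph{Ann. Appl. Probab.}, 23(5):1988--2019, 2013.
\bibitem{bs} D. Belomestny and J. Schoenmakers. From optimal martingales to randomized dual optimal stopping. arXiv:2102.01533, 2021.
\bibitem{dfm} V. V. Desai, V. F. Farias and C. C. Moallemi. Pathwise optimization for optimal stopping problems. \emph{Management Sci.}, 58(12):2292--2308, 2012.
\bibitem{ekeland} I. Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.}, 47:324--353, 1974.
\bibitem{epq} N. El Karoui, S. Peng and M. C. Quenez. Backward stochastic differential equations in finance. \emph{Math. Finance}, 7(1):1--71, 1997.
\bibitem{gghz} C. Gao, S. Gao, R. Hu and Z. Zhu. Convergence of the backward deep BSDE method with applications to optimal stopping problems. arXiv:2210.04118, 2022.
\bibitem{hje} J. Han, A. Jentzen and W. E. Solving high-dimensional partial differential equations using deep learning. \emph{Proc. Natl. Acad. Sci.}, 115(34):8505--8510, 2018.
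\bibitem{hk} M. B. Haugh and L. Kogan. Pricing American options: a duality approach. \emph{Oper. Res.}, 52(2):258--270, 2004.
\bibitem{hz} R. Hu and Y. Zou. Deep learning for reflected BSDEs: regularization and error analysis. arXiv:2609.05434, 2026.
\bibitem{ho} Z. Huang and C. W. Oosterlee. The compound BSDE method: a fully forward method for option pricing and optimal stopping problems in finance. arXiv:2601.18634, 2026.
\bibitem{rogers} L. C. G. Rogers. Monte Carlo valuation of American options. \emph{Math. Finance}, 12(3):271--286, 2002.
\bibitem{shz} J. Schoenmakers, J. Huang and J. Zhang. Optimal dual martingales, their analysis and application to new algorithms for Bermudan products. arXiv:1111.6038; \emph{SIAM J. Financial Math.}, 4(1):86--116, 2013.
\bibitem{wang} H. Wang, H. Chen, A. Sudjianto, R. Liu and Q. Shen. Deep learning-based BSDE solver for LIBOR market model with application to Bermudan swaption pricing and hedging. arXiv:1807.06622, 2018.
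\bibitem{zhang} J. Zhang. A numerical scheme for BSDEs. \emph{Ann. Appl. Probab.}, 14(1):459--488, 2004.
\end{thebibliography}

\end{document}
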